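\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{From a priori estimates to existence and differentiability:\\
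generalized equations without Lipschitz continuity\\ or strong monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inclusion $0\in A(y,u)+B(y,u)$ in a Hilbert space, with $B(\cdot,u)$ maximally monotone.
A theorem of Wachsmuth gives the directional differentiability of the solution map if $A$ and the resolvent of $B$ are directionally differentiable and $A(\cdot,u)$ is Lipschitz continuous and strongly monotone.
We remove the Lipschitz condition, and we replace strong monotonicity by a local a priori estimate.
The second step is valid whenever $A+B$ is monotone or variational, up to a compact linear term and a Lipschitz term whose constant lies below a sharp threshold.
Solvability of the perturbed and of the linearized equation is part of the conclusion.
The main tool is an open mapping theorem for nonsmooth gradient maps.
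The results apply to strongly indefinite variational inequalities, Karush--Kuhn--Tucker systems and quasi-generalized equations.
\end{abstract}

\noindent\textbf{Keywords}\quad generalized equations, directional differentiability, resolvent, strong regularity, invariance of domain, quasi-variational inequality

\smallskip
\noindent\textbf{MSC (2020)}\quad 49J53, 47J22, 49K40, 47J07

\section{Introduction}

This paper is about the local solution map $S\colon u\mapsto y$ of
\begin{equation}\label{eq:p}
0\in A(y,u)+B(y,u).
\end{equation}
The unknown $y$ lies in a Hilbert space $Y$ and the parameter $u$ in a Banach space $U$.
The operator $A$ is single-valued and $B(\cdot,u)$ is maximally monotone.
Variational inequalities correspond to $B(\cdot,u)=\partial j_u$ with a convex function $j_u$.
We also deal with the quasi-generalized equation
\begin{equation}\label{eq:qp}
0\in A(y,u)+B(y-\Phi(y,u),u).
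\end{equation}

Our starting point is \cite[Theorem~3.10]{W}.
It states that $S$ is directionally differentiable if $A$ and the resolvent $J_B$ are, provided that $A(\cdot,u)$ is Lipschitz continuous and strongly monotone near the reference solution, uniformly in $u$.
These two properties yield a contraction, which solves both the perturbed and the linearized equation.
We prove a theorem which contains this result and needs neither property.

We briefly review earlier work.
Projections onto polyhedric sets were differentiated in \cite{Mignot,Haraux}.
Variational inequalities were then treated by epi- and proto-derivatives in \cite{Do,Levy,AB}, and parametrized maximally monotone operators in \cite{AR}.
Like \cite{W}, the last paper works with a Lipschitz and strongly monotone $A$.
In finite dimensions, Robinson's strong regularity \cite{Robinson} is a well-known substitute for strong monotonicity, because bounded difference quotients have convergent subsequences; see \cite{LR,DR} and, for a recent version with smooth monotone $A$, \cite[Proposition~3.6]{SHN}.
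The path differentiability results in \cite{BPS} are finite-dimensional as well.

In infinite dimensions, strong regularity is not enough: the G\^ateaux derivative of a bi-Lipschitz bijection of $\ell^2$ need not be onto \cite{IP}.
Accordingly, the extension indicated in \cite[Remark~3.11(i)]{W} assumes that the perturbed and the linearized equations are solvable.
The closest result for nonmonotone problems known to us is \cite[Section~2]{CW}.
It admits Banach spaces and nonconvex $j$, which we do not.
On the other hand, it assumes that the perturbed solutions exist, that $A$ has a first-order expansion along them with a linear derivative $A_y$, and that $v\mapsto\ip{A_yv}{v}$ is weakly lower semicontinuous.
The last condition excludes operators which are uniformly negative on an infinite-dimensional subspace.
The recent result \cite[Theorem~3.6]{BC} concerns non-expansive fixed-point equations and also starts from a given solution map.

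We prove the following.
\begin{enumerate}
\item \emph{Lipschitz continuity is superfluous.}
It suffices that $A(\cdot,u)$ is hemicontinuous and that $A(\cdot,u)+\sigma\id$ is monotone for some $\sigma$.
This rests on the sum rule in Proposition~\ref{prop:sum}.
The directional derivative of $A$ may now have jumps, which have to be filled in.
\item \emph{Strong monotonicity can be replaced by an a priori estimate.}
We assume $\norm{y_1-y_2}\le\kappa\norm{\zeta_1-\zeta_2}$ for those local solutions of $\zeta_i\in A(y_i,u)+B(y_i,u)$ which happen to exist.
Suppose that $A+B$ is the sum of a monotone or variational operator, a compact linear operator and a directionally differentiable $\nu$-Lipschitz map with $\kappa\nu<1$.
Then Theorem~\ref{thm:main}, our main result, gives existence, local uniqueness and directional differentiability.
In the variational case there is no definiteness condition, and the linear term may be noncompact if the adjoint problem has no curves of solutions.
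\item \emph{The condition $\kappa\nu<1$ is sharp}, and the monotone or variational structure cannot be omitted; see Example~\ref{ex:sharp}.
\end{enumerate}

Section~\ref{sec:notation} contains the notation and the open mapping theorems behind (ii).
Equation \eqref{eq:p} is studied in Section~\ref{sec:ge} and equation \eqref{eq:qp} in Section~\ref{sec:qge}.
Two applications follow in Section~\ref{sec:appl}.

\section{Notation and open mapping theorems}\label{sec:notation}

All spaces are real, and $Y$ is identified with its dual.
We write $Q^\top$ for the adjoint of a bounded linear operator $Q$, $B_r(y)$ and $U_r(y)$ for closed and open balls, and $\NN_K$ for the normal cone map of a closed convex set $K$.
A map is \emph{hemicontinuous} if it is weakly continuous on line segments.
It \emph{collapses no curve} if every continuous curve along which it is constant is itself constant.

Set-valued operators are identified with their graphs.
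For $\Gamma\subset Y\times Y$ and $E\colon\dom\Gamma\to Y$ we put $\Gamma+E:=\{(y,\zeta+E(y)) : (y,\zeta)\in\Gamma\}$.
For $\sigma\ge0$, we call $\Gamma$ \emph{(maximally) $\sigma$-hypomonotone} if $\Gamma+\sigma\id$ is (maximally) monotone.
For $\kappa>0$, we call $\Gamma$ \emph{$\kappa$-stable} if
\[
\norm{y_1-y_2}\le\kappa\norm{\zeta_1-\zeta_2}\qquad\forall (y_1,\zeta_1),(y_2,\zeta_2)\in\Gamma .
\]
Resolvents are denoted by $J_{\lambda P}:=(\id+\lambda P)^{-1}$ and $J_B(q,u):=J_{B(\cdot,u)}(q)$.
We use three classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1}
Let $P$ be $\sigma$-hypomonotone, $\lambda>0$ and $\lambda\sigma<1$.
Then $J_{\lambda P}$ is $(1-\lambda\sigma)^{-1}$-Lipschitz on its domain.
This domain is $Y$ if and only if $P$ is maximally $\sigma$-hypomonotone, and then $P$ is closed
(Minty; see \cite[Theorem~21.1]{BaCo}).
\item\label{F2}
Let $K$ be a closed ball, $A\colon K\to Y$ monotone and hemicontinuous, and $B$ maximally monotone with $\dom B\cap\operatorname{int}K\ne\emptyset$.
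Then $A+\NN_K+B$ is maximally monotone \cite[Theorems~1 and~3]{Rock}.
\item\label{F3}
Let $O\subset Y$ be open and let $E\colon O\to Y$ be continuous and map bounded sets to relatively compact sets.
If $\id+E$ is injective, then $(\id+E)(O)$ is open (Schauder; see \cite[Chapter~16]{Zeidler}).
\end{enumerate}
The first lemma is the method of continuity.

\begin{lemma}\label{lem:cont}
Let $\Gamma\subset Y\times Y$ and let $E\colon\dom\Gamma\to Y$ be $\nu$-Lipschitz.
\begin{enumerate}
\item If $\Gamma$ is $\kappa$-stable and $\kappa\nu<1$, then $\Gamma+E$ is $\kappa/(1-\kappa\nu)$-stable.
\item If $\Gamma+\theta E$ is $\kappa$-stable for all $\theta\in[0,1]$, then $\ran\Gamma$ is open if and only if $\ran(\Gamma+E)$ is open.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the triangle inequality.
For (ii), note that $\ran(\Gamma+\theta'E)$ is the image of $\ran(\Gamma+\theta E)$ under $\id+(\theta'-\theta)E\circ(\Gamma+\theta E)^{-1}$.
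If $|\theta'-\theta|\kappa\nu<1$, this is the identity plus a strict contraction, so it preserves openness.
Finitely many such steps lead from $0$ to $1$, or from $1$ to $0$.
\end{proof}

A linear operator which is bounded below has a surjective adjoint.
The next theorem extends this to the sum of a Lipschitz gradient and a linear operator.
Its proof applies Polyak's analysis of the gradient method \cite{Polyak} to a variant of Fukushima's regularized gap function \cite{Fukushima}.
The point is that the gradient of the gap function of $G$ is an increment of $F$.
For a finite-dimensional use of the symmetry of generalized second derivatives, see \cite{RZ}.

\begin{theorem}\label{thm:grad}
Let $f\colon U_r(x_0)\to\R$ be differentiable with an $L$-Lipschitz gradient, let $Q$ be linear with $\norm Q\le L$, and set
\[
F:=\nabla f+Q,\qquad G:=\nabla f+Q^\top .
\]
Suppose that $\norm{F(x_1)-F(x_2)}\ge c\norm{x_1-x_2}$ on $U_r(x_0)$, where $0<c\le L$, and put $M:=24L/c^2$.
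\begin{enumerate}
\item On $W:=\{(z,b)\in U_r(x_0)\times Y:\norm{z-x_0}+M\norm{G(z)-b}<r/5\}$ there is a continuous map $s\colon W\to U_{r/5}(x_0)$ with
\[
G(s(z,b))=b,\qquad\norm{s(z,b)-z}\le M\norm{G(z)-b}.
\]
\item If $G$ collapses no curve, then $\norm{x-x_0}\le M\norm{G(x)-G(x_0)}$ whenever $10LM\norm{x-x_0}<r$.
\item If $Q$ is compact or $G$ collapses no curve, then $F(x_0)$ is an interior point of $F(U_r(x_0))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\rho:=r/5$. The maps $F$ and $G$ are $2L$-Lipschitz, and $LM\ge1$.

(i) If $(z,b)\in W$, then $b\in U_{2L\rho}(G(x_0))$.
For any $b$ in this ball and any $x\in U_\rho(x_0)$ we have $\norm{G(x)-b}\le4L\rho$.
By the contraction principle, the equation
\begin{equation}\label{eq:w}
2Lw=G(x)-b+\nabla f(x+w)-\nabla f(x)=\nabla f(x+w)+Q^\top x-b
\end{equation}
has a unique solution $w=w(x,b)\in B_{4\rho}(0)$. From \eqref{eq:w} we read off
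\begin{gather}
L\norm{w(x,b)}\le\norm{G(x)-b}\le3L\norm{w(x,b)},\label{eq:w1}\\
\norm{w(x_1,b_1)-w(x_2,b_2)}\le2\norm{x_1-x_2}+L^{-1}\norm{b_1-b_2}.\label{eq:w2}
\end{gather}
Define
\[
\psi_b(x,w):=f(x+w)-f(x)+\ip{Q^\top x-b}{w}-L\norm w^2,\qquad
\varphi_b(x):=\psi_b(x,w(x,b)).
\]
Equation \eqref{eq:w} says that $\nabla_w\psi_b(x,w(x,b))=0$.
Since $\psi_b$ is continuously differentiable and $w(\cdot,b)$ is Lipschitz, $\varphi_b$ is Fr\'echet differentiable on $U_\rho(x_0)$.
With $w=w(x,b)$, its gradient is
\[
\nabla\varphi_b(x)=\nabla_x\psi_b(x,w)=F(x+w)-F(x).
\]
By \eqref{eq:w2}, this gradient is $8L$-Lipschitz.
Moreover, \eqref{eq:w} gives $\varphi_b(x)=f(x+w)-f(x)-\ip{\nabla f(x+w)}{w}+L\norm w^2$. Hence
\begin{equation}\label{eq:PL}
c\norm w\le\norm{\nabla\varphi_b(x)}\le2L\norm w,\qquad
\tfrac L2\norm w^2\le\varphi_b(x)\le\tfrac{3L}2\norm w^2 .
\end{equation}

For $(z,b)\in W$ put $\beta:=\norm{G(z)-b}$, $\vartheta:=(1-c^2/(24L^2))^{1/2}$ and
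\[
z_0:=z,\qquad z_{n+1}:=z_n-\tfrac1{8L}\nabla\varphi_b(z_n).
\]
We claim that $z_n\in U_\rho(x_0)$ and $\varphi_b(z_n)\le\vartheta^{2n}\varphi_b(z)$ for all $n$.
Assume this up to the index $n$. By \eqref{eq:w1} and \eqref{eq:PL}, for $k\le n$,
\begin{equation}\label{eq:steps}
\norm{w(z_k,b)}\le\frac{2\beta}L\vartheta^k,\qquad
\norm{z_{k+1}-z_k}\le\frac\beta{2L}\vartheta^k .
\end{equation}
Since $\sum_k\vartheta^k\le2/(1-\vartheta^2)=48L^2/c^2$, we get $\norm{z_{n+1}-z}\le M\beta$, and so $z_{n+1}\in U_\rho(x_0)$.
The Lipschitz continuity of $\nabla\varphi_b$ on this ball and \eqref{eq:PL} yield
\[
\varphi_b(z_{n+1})\le\varphi_b(z_n)-\tfrac1{16L}\norm{\nabla\varphi_b(z_n)}^2\le\vartheta^2\varphi_b(z_n),
\]
which proves the claim.
Each $z_n$ is a continuous function of $(z,b)$.
By \eqref{eq:steps}, these functions converge uniformly on $W$ to a continuous map $s$ with $\norm{s(z,b)-z}\le M\beta$.
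In particular, $s(z,b)\in U_\rho(x_0)$.
Finally, \eqref{eq:w1} and \eqref{eq:steps} give $G(z_n)\to b$.

(ii) Let $b:=G(x)$ and $z(\theta):=x_0+\theta(x-x_0)$ for $\theta\in[0,1]$. Then
\[
\norm{z(\theta)-x_0}+M\norm{G(z(\theta))-b}\le\bigl(\theta+2LM(1-\theta)\bigr)\norm{x-x_0}<\rho .
\]
Thus $\theta\mapsto s(z(\theta),b)$ is a continuous curve in $G^{-1}(b)$, and it has to be constant.
Therefore $x=s(x,b)=s(x_0,b)$, and the estimate in (i) applies.

(iii) Let $Q$ be compact.
The map $\hat s:=s(x_0,\cdot)$ is continuous, bounded and injective on $U_{\rho/M}(G(x_0))$.
Hence $F\circ\hat s=\id+(Q-Q^\top)\hat s$ is injective, and its range is open by \ref{F3}.
This range contains $F(\hat s(G(x_0)))=F(x_0)$.

Now suppose that $G$ collapses no curve.
Let $r':=r/(40LM)$ and $x_1,x_2\in U_{r'}(x_0)$.
Part (ii) on the ball $U_{r/2}(x_1)$ gives $\norm{G(x_1)-G(x_2)}\ge M^{-1}\norm{x_1-x_2}$.
So we may apply (i) on $U_{r'}(x_0)$ with $Q^\top$ in place of $Q$.
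This exchanges $F$ and $G$ and gives a right inverse of $F$ near $F(x_0)$.
\end{proof}

Taking $Q=0$, we see that a Lipschitz gradient map $F\colon Y\to Y$ with $\norm{F(x_1)-F(x_2)}\ge\norm{x_1-x_2}$ has open and closed range and is therefore onto.
This answers Nirenberg's question on expanding maps within this class; for differentiable maps, see \cite{ChangLi}.

We now transfer Theorem~\ref{thm:grad} to set-valued operators.
Fix a bounded self-adjoint operator $\Sigma$ with $\Sigma^2=\id$.
The main cases are $\Sigma=\id$ and, for saddle-point systems, $\Sigma=\operatorname{diag}(\id,-\id)$.
For a bounded linear operator $C$ put $C^\dagger:=\Sigma C^\top\Sigma$.

\begin{definition}\label{def:adm}
A set $\Pi\subset Y\times Y$ is \emph{conservative} if $\int_0^1\ip{\Sigma p(\theta)}{y'(\theta)}\dd\theta=0$ for every closed Lipschitz curve $(y,p)\colon[0,1]\to\Pi$.
For a bounded linear operator $C$, the pair $(\Pi,C)$ is \emph{admissible} if it is of one of the following types.
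\begin{enumerate}[label=(\alph*)]
\item $\Pi$ is monotone and $C$ is compact.
\item $\Pi$ is conservative and $C$ is compact.
\item $\Pi$ is conservative and the map $\Pi\ni(y,p)\mapsto p+C^\dagger y$ collapses no curve.
\end{enumerate}
\end{definition}

Each type is invariant under translations and dilations of $\Pi$.
The last condition in (c) holds if the adjoint problem $\zeta\in\Pi(y)+C^\dagger y$ has at most countably many solutions for every $\zeta$.
Variational problems give conservative sets, by the following standard observation.

\begin{lemma}\label{lem:subdiff}
If $\Pi+\sigma\id\subset\partial j$ for some $\sigma\ge0$ and a proper convex function $j$, then $\Pi$ is conservative for $\Sigma=\id$.
\end{lemma}
\begin{proof}
Since $\int_0^1\ip y{y'}\dd\theta=0$ along closed curves, we may assume $\sigma=0$.
For every partition $(\theta_i)$ of $[0,1]$, the subgradient inequality gives $\sum_i\ip{p(\theta_i)}{y(\theta_{i+1})-y(\theta_i)}\le0$.
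Hence $\int_0^1\ip p{y'}\dd\theta\le0$. Reversing the curve gives equality.
\end{proof}

Let $P$ be maximally $\sigma$-hypomonotone, let $C$ be bounded and linear, and choose $\lambda>0$ with
\begin{equation}\label{eq:lambda}
\lambda\sigma\le\tfrac12,\qquad\lambda\norm C\le\tfrac12 .
\end{equation}
We define
\[
H_P:=\lambda^{-1}(\id-J_{\lambda P}),\quad Q:=\Sigma(\id-\lambda C)^{-1}C,\quad
F_P:=\Sigma H_P+Q,\quad G_P:=\Sigma H_P+Q^\top .
\]
By \ref{F1}, $(y,p)\mapsto y+\lambda p$ is a bi-Lipschitz bijection from $P$ onto $Y$ with inverse $(J_{\lambda P},H_P)$.
With $L:=3/\lambda$, the map $H_P$ is $L$-Lipschitz and $\norm Q\le L$.

\begin{lemma}\label{lem:normal}
Let $\Pi\subset P$ be relatively open, and let $O$ be the open set $\{y+\lambda p:(y,p)\in\Pi\}$.
\begin{enumerate}
\item $\Pi$ is conservative if and only if the line integral of $\Sigma H_P$ vanishes along all closed Lipschitz curves in $O$.
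In this case, $\Sigma H_P$ is a gradient on every open ball in $O$.
\item If $\Pi+C$ is $\kappa_1$-stable, then $\norm{F_P(x_1)-F_P(x_2)}\ge c\norm{x_1-x_2}$ on $O$, with $c:=(3\kappa_1+2\lambda)^{-1}\le L$.
\item The map $\Pi\ni(y,p)\mapsto p+C^\dagger y$ collapses no curve if and only if $G_P|_O$ collapses no curve.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(y,p)\in\Pi$ and $x=y+\lambda p$, so that $p=H_P(x)$.
Along Lipschitz curves we have $\ip{\Sigma p}{x'}=\ip{\Sigma p}{y'}+\frac\lambda2\ip{\Sigma p}p'$.
This gives the equivalence in (i), and a potential is obtained by integrating along segments.

Using $\Sigma Q^\top=(\id-\lambda C^\dagger)^{-1}C^\dagger$, we find
\[
p+Cy=(\id-\lambda C)\Sigma F_P(x),\qquad p+C^\dagger y=(\id-\lambda C^\dagger)\Sigma G_P(x).
\]
The second identity gives (iii).
For (ii), take two points and put $\zeta_i:=p_i+Cy_i$. Then $x_i=(\id-\lambda C)y_i+\lambda\zeta_i$, and therefore
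\[
\norm{x_1-x_2}\le(\tfrac32\kappa_1+\lambda)\norm{\zeta_1-\zeta_2}
\le\tfrac32(\tfrac32\kappa_1+\lambda)\norm{F_P(x_1)-F_P(x_2)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:open}
Let $\Pi$ be a relatively open subset of a maximally $\sigma$-hypomonotone operator $P$, let $(\Pi,C)$ be admissible, and let $N\colon\dom\Pi\to Y$ be $\nu$-Lipschitz.
If $\Pi+C+N$ is $\kappa$-stable and $\kappa\nu<1$, then $\ran(\Pi+C+N)$ is open.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cont}, the sets $\Pi+C+\theta N$, $\theta\in[0,1]$, are $\kappa_1$-stable with $\kappa_1:=\kappa/(1-\kappa\nu)$, and it suffices to show that $\ran(\Pi+C)$ is open.
Let $\lambda$ and $O$ be as above.

For the types (b) and (c), Lemma~\ref{lem:normal} allows us to apply Theorem~\ref{thm:grad}(iii) to $F_P$ on every open ball in $O$.
Thus $F_P(O)$ is open, and so is $\ran(\Pi+C)=(\id-\lambda C)\Sigma F_P(O)$.

For type (a), fix $0<\tau<\min\{1/\lambda,1/\kappa_1\}$.
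The set $\ran(\Pi+\lambda^{-1}\id)=\lambda^{-1}O$ is open, and $\Pi+\tau'\id$ is $\tau^{-1}$-stable for all $\tau'\ge\tau$.
By Lemma~\ref{lem:cont}(ii), $\ran(\Pi+\tau\id)$ is open.
The map $\id+C(\Pi+\tau\id)^{-1}$ sends this set onto $\ran(\Pi+C+\tau\id)$.
It is injective, because $\Pi+C+\tau\id$ is stable by Lemma~\ref{lem:cont}(i).
By \ref{F3}, $\ran(\Pi+C+\tau\id)$ is open.
A last application of Lemma~\ref{lem:cont} removes $\tau\id$.
\end{proof}

Type (a) uses only classical arguments; the new cases are (b) and (c).
For $\Pi=Y\times\{0\}$ and $N=0$, type (c) is the Banach--Ne\v cas--Babu\v ska theorem: if $C$ is bounded below and $C^\top$ is injective, then $C$ is onto.
In this special case the condition on the adjoint is also necessary.

\section{Generalized equations}\label{sec:ge}

In this section, $(y^*,u^*)$ is a solution of \eqref{eq:p}. We set $\xi^*:=-A(y^*,u^*)$ and $q^*:=y^*+\xi^*$.

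\subsection{Local solvability}

\begin{assumption}[Standing assumptions]\label{asm:standing}
There are $\varepsilon>0$, $\sigma_A\ge0$ and a neighborhood $\UU$ of $u^*$ such that, for all $u\in\UU$,
\begin{enumerate}
\item $A(\cdot,u)\colon B_\varepsilon(y^*)\to Y$ is hemicontinuous and $\sigma_A$-hypomonotone,
\item $B(\cdot,u)$ is maximally monotone.
\end{enumerate}
\end{assumption}

Condition (i) covers all hemicontinuous monotone maps and all uniformly Lipschitz maps.
The part of the graph of $A+B$ which matters is
\[
\Gamma_u:=\{(y,\zeta)\in U_\varepsilon(y^*)\times U_\varepsilon(0):\zeta\in A(y,u)+B(y,u)\}.
\]

\begin{assumption}[A priori estimate and structure]\label{asm:struct}
There are $\kappa>0$ and $\nu\ge0$ with $\kappa\nu<1$, a bounded linear operator $C$ and a map $N\colon B_\varepsilon(y^*)\times\UU\to Y$ such that, for all $u\in\UU$,
\begin{enumerate}
\item $\Gamma_u$ is $\kappa$-stable,
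\item $N(\cdot,u)$ is $\nu$-Lipschitz,
\item $(\Pi_u,C)$ is admissible, where $\Pi_u:=\Gamma_u-C-N(\cdot,u)$. The type and $\Sigma$ do not depend on $u$.
\end{enumerate}
\end{assumption}

If $A(\cdot,u)$ is strongly monotone with constant $\mu_A$, this holds with $\kappa=1/\mu_A$, $C=0$, $N=0$ and type (a).
Nothing is assumed about the existence of perturbed solutions.

Put $\sigma:=\sigma_A+\norm C+\nu$ and
\[
P_u:=A(\cdot,u)-C-N(\cdot,u)+\NN_{B_\varepsilon(y^*)}+B(\cdot,u).
\]
By \ref{F2}, $P_u$ is maximally $\sigma$-hypomonotone as soon as $\dom B(\cdot,u)$ meets $U_\varepsilon(y^*)$. The set
\begin{equation}\label{eq:Pi}
\Pi_u=\{(y,p)\in P_u:\norm{y-y^*}<\varepsilon,\ \norm{p+Cy+N(y,u)}<\varepsilon\}
\end{equation}
is relatively open in $P_u$.

\begin{theorem}\label{thm:solv}
Let Assumptions~\ref{asm:standing} and~\ref{asm:struct} hold.
Let $u\in\UU$, $(y_0,\zeta_0)\in\Gamma_u$ and $\zeta\in U_\varepsilon(0)$ satisfy
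$\norm{y_0-y^*}+\kappa\norm{\zeta-\zeta_0}<\varepsilon$.
Then $\zeta\in A(y,u)+B(y,u)$ has exactly one solution $y\in U_\varepsilon(y^*)$, and $\norm{y-y_0}\le\kappa\norm{\zeta-\zeta_0}$.
\end{theorem}
\begin{proof}
Uniqueness and the estimate follow from stability.
Let $\zeta_\theta:=\zeta_0+\theta(\zeta-\zeta_0)$ and $I:=\{\theta\in[0,1]:\zeta_\theta\in\ran\Gamma_u\}$.
Then $0\in I$, and $I$ is open in $[0,1]$ by Theorem~\ref{thm:open}.
Suppose that $\theta_n\to\theta$ and $(y_n,\zeta_{\theta_n})\in\Gamma_u$.
By stability, $y_n$ converges to some $y$ with $\norm{y-y_0}\le\kappa\norm{\zeta-\zeta_0}$, so $y\in U_\varepsilon(y^*)$.
Since $P_u$ is closed and $C+N(\cdot,u)$ is continuous, \eqref{eq:Pi} gives $(y,\zeta_\theta)\in\Gamma_u$.
Hence $I$ is closed, and $I=[0,1]$.
\end{proof}

\subsection{Directional differentiability}

We make the same differentiability assumptions on $A$ and $B$ as in \cite{W}.
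Directional derivatives are one-sided limits in norm along rays, with no uniformity in the direction.

\begin{assumption}[Differentiability]\label{asm:diff}
The map $A$ is directionally differentiable at $(y^*,u^*)$, and $J_B$ is directionally differentiable at $(q^*,u^*)$.
\end{assumption}

For $(\delta,h)\in Y\times U$ we define
\begin{align*}
DA(\delta,h)&:=\Bigl\{a\in Y:\ip av\le\lim_{\theta\searrow0}\ip{A'(y^*,u^*;\delta+\theta v,h)}v\ \ \forall v\in Y\Bigr\},\\
DB(\delta,h)&:=\{k-\delta:k\in Y,\ \delta=J_B'(q^*,u^*;k,h)\}.
\end{align*}
The limit exists because $\theta\mapsto\ip{A'(y^*,u^*;\delta+\theta v,h)}v+\sigma_A\theta\norm v^2$ is nondecreasing on $\R$.
One may think of $DA$ as $A'$ with its jumps filled in.
If $A'(y^*,u^*;\cdot,h)$ is hemicontinuous, then $DA(\delta,h)=\{A'(y^*,u^*;\delta,h)\}$.
This is the case if $A(\cdot,u)$ is uniformly Lipschitz.
Likewise, if $E$ is directionally differentiable and $E(\cdot,u)$ is uniformly Lipschitz, then
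\begin{equation}\label{eq:DAE}
D(A+E)(\delta,h)=DA(\delta,h)+E'(y^*,u^*;\delta,h).
\end{equation}
By \cite[Lemma~3.7]{W}, $DB(\cdot,h)$ is maximally monotone with resolvent $J_B'(q^*,u^*;\cdot,h)$.
This only uses that a pointwise limit of firmly non-expansive maps is firmly non-expansive.

The next result is a sum rule.
In infinite dimensions, graph convergence of monotone operators is in general not preserved under sums \cite{PRT}; here we exploit that one summand converges pointwise.
The proof adapts the boundedness argument of \cite{FHK} and the limit argument of \cite{BCP}.

\begin{proposition}\label{prop:sum}
Let Assumptions~\ref{asm:standing} and~\ref{asm:diff} hold and fix $h\in U$. Define
\[
T^t(\delta):=t^{-1}\bigl(A(\cdot,u^*+th)+\NN_{B_\varepsilon(y^*)}+B(\cdot,u^*+th)\bigr)(y^*+t\delta),\qquad
T^0:=DA(\cdot,h)+DB(\cdot,h).
\]
Then $T^0$ and, for small $t>0$, $T^t$ are maximally $\sigma_A$-hypomonotone.
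If $\lambda>0$ and $\lambda\sigma_A<1$, then $J_{\lambda T^t}(k)\to J_{\lambda T^0}(k)$ as $t\searrow0$ for all $k\in Y$.
\end{proposition}
\begin{proof}
Since $J_B(q^*,u^*+th)\to y^*$, the maximality of $T^t$ follows from \ref{F2}.
Replacing $A(y,u)$ by $A(y,u)+\sigma_A(y-y^*)$ adds $\sigma_A\id$ to $T^t$ and $T^0$.
So we may assume that $A(\cdot,u)$ is monotone.
By \ref{F1}, it is then enough to prove two things: $T^0$ is monotone, and for all $\mu>0$ and $k\in Y$ the solutions of $k\in\mu\delta+T^t(\delta)$ converge to a solution of $k\in\mu\delta+T^0(\delta)$.

Write $T^t=A^t+\NN_{B_{\varepsilon/t}(0)}+B^t$ with
\[
A^t(\delta):=\frac{A(y^*+t\delta,u^*+th)+\xi^*}t,\qquad
B^t(\delta):=\frac{B(y^*+t\delta,u^*+th)-\xi^*}t .
\]
Then $A^t\to A^0:=A'(y^*,u^*;\cdot,h)$ pointwise.
The resolvent of $B^t$ is $k\mapsto(J_B(q^*+tk,u^*+th)-y^*)/t$, and it converges pointwise to that of $B^0:=DB(\cdot,h)$.
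Hence every point of $B^0$ is a limit of points of $B^t$.

\emph{Step 1: monotonicity.}
Since $A^0$ is monotone, substituting $z=\delta+\theta v$ shows that
\begin{equation}\label{eq:DA}
a\in DA(\delta,h)\quad\Longleftrightarrow\quad\ip{a-A^0(z)}{\delta-z}\ge0\quad\forall z\in Y .
\end{equation}
For $a_i\in DA(\delta_i,h)$, the choice $z=(\delta_1+\delta_2)/2$ gives
$\ip{a_1}{\delta_1-\delta_2}\ge\ip{A^0(z)}{\delta_1-\delta_2}\ge\ip{a_2}{\delta_1-\delta_2}$.
So $DA(\cdot,h)$ and $T^0$ are monotone.

\emph{Step 2: boundedness.}
Let $t_n\searrow0$ and
\[
k=\mu\delta_n+a_n+b_n,\qquad a_n\in(A^{t_n}+\NN_{B_{\varepsilon/t_n}(0)})(\delta_n),\qquad b_n\in B^{t_n}(\delta_n).
\]
Choose $(x_n,\beta_n)\in B^{t_n}$ converging to some $(x,\beta)\in B^0$.
For $v\in Y$ and large $n$, monotonicity yields
\begin{align*}
\ip{a_n}v&\le\ip{a_n}{x_n-x}+\ip{a_n}{\delta_n-x_n}-\ip{A^{t_n}(x+v)}{\delta_n-x-v},\\
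\ip{a_n}{\delta_n-x_n}&\le\ip{k-\mu\delta_n-\beta_n}{\delta_n-x_n}.
\end{align*}
By Young's inequality, there is a constant $c_v$ such that
\begin{equation}\label{eq:bound}
\ip{a_n}v+\tfrac\mu2\norm{\delta_n}^2\le\norm{a_n}\norm{x_n-x}+c_v
\end{equation}
for large $n$.
The uniform boundedness principle shows that $a_n/(1+\norm{a_n}\norm{x_n-x})$ is bounded.
As $x_n\to x$, the sequence $(a_n)$ is bounded.
Now \eqref{eq:bound} with $v=0$ bounds $(\delta_n)$, and hence $(b_n)$.

\emph{Step 3: convergence.}
Along a subsequence, $(\delta_n,a_n,b_n)\rightharpoonup(\delta,a,b)$ and the limits
\[
e_A:=\lim\ip{a_n-a}{\delta_n-\delta},\qquad e_B:=\lim\ip{b_n-b}{\delta_n-\delta}
\]
exist. Then $k=\mu\delta+a+b$ and $\mu\norm{\delta_n-\delta}^2\to-e_A-e_B$.
Passing to the limit in the monotonicity inequalities gives
\[
\ip{a-A^0(z)}{\delta-z}+e_A\ge0\quad\forall z\in Y,\qquad
\ip{b-\eta}{\delta-z}+e_B\ge0\quad\forall(z,\eta)\in B^0 .
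\]
The first inequality with $z=\delta$ shows $e_A\ge0$.
In the second we use \ref{F1} to choose $(z,\eta)\in B^0$ with $z+\eta=\delta+b$, and obtain $e_B\ge\norm{\delta-z}^2$.
Hence $e_A=e_B=0$.
It follows that $\delta_n\to\delta$, that $(\delta,b)=(z,\eta)\in B^0$, and, by \eqref{eq:DA}, that $a\in DA(\delta,h)$.
Thus $k\in\mu\delta+T^0(\delta)$.
By Step~1 this determines $\delta$, so the whole family converges.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:standing}, \ref{asm:struct} and~\ref{asm:diff} hold, and let $N$ be directionally differentiable at $(y^*,u^*)$.
Then, for every $h\in U$, the linearized equation
\begin{equation}\label{eq:lin}
0\in DA(\delta,h)+DB(\delta,h)
\end{equation}
has a unique solution $\delta\in Y$.
For all small $t\ge0$, equation \eqref{eq:p} with $u=u^*+th$ has a unique solution $S(u^*+th)$ in $U_\varepsilon(y^*)$, and
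\[
\frac{S(u^*+th)-S(u^*)}t\to\delta\qquad\text{strongly in $Y$ as }t\searrow0 .
\]
\end{theorem}
\begin{proof}
Adding a constant to $N$, we may assume $Cy^*+N(y^*,u^*)=0$.
For small $t>0$, let $P^t$, $\Pi^t$ and $\Gamma^t$ be the images of $P_{u^*+th}$, $\Pi_{u^*+th}$ and $\Gamma_{u^*+th}$ under $(y,p)\mapsto((y-y^*)/t,p/t)$. Put
\[
N^t(\delta):=\frac{N(y^*+t\delta,u^*+th)-N(y^*,u^*)}t,\qquad N^0:=N'(y^*,u^*;\cdot,h).
\]
These maps are $\nu$-Lipschitz, so $\delta_t\to\delta$ implies $N^t(\delta_t)\to N^0(\delta)$.
The set $\Gamma^t=\Pi^t+C+N^t$ is $\kappa$-stable, and $(\Pi^t,C)$ is admissible.

\emph{Step 1: the estimate passes to the limit.}
Let $T^0:=DA(\cdot,h)+DB(\cdot,h)$ and $P^0:=T^0-C-N^0$, and fix $\lambda$ as in \eqref{eq:lambda}.
We apply Proposition~\ref{prop:sum} to $A-C-N$ in place of $A$; this does not change $\xi^*$ or $q^*$.
In view of \eqref{eq:DAE}, $P^0$ is maximally $\sigma$-hypomonotone, and
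\begin{equation}\label{eq:conv}
J_{\lambda P^t}\to J_{\lambda P^0},\qquad H_{P^t}\to H_{P^0}\qquad\text{pointwise on }Y .
\end{equation}
These maps are Lipschitz uniformly in $t$.
So they converge uniformly on compact sets and are, for small $t$, uniformly bounded on bounded sets.
By \eqref{eq:Pi}, all points of $P^t$ in a given bounded set belong to $\Pi^t$ once $t$ is small. Therefore
\begin{equation}\label{eq:exhaust}
\text{every bounded subset of $Y$ lies in }O^t:=\{y+\lambda p:(y,p)\in\Pi^t\}\text{ for small }t .
\end{equation}
By \eqref{eq:conv} and \eqref{eq:exhaust}, every point of $P^0$ is the limit of points of $\Pi^t$ as $t\searrow0$.
Consequently, every point of $T^0$ is the limit of points of $\Gamma^t$, and $T^0$ is $\kappa$-stable.

\emph{Step 2: $(P^0,C)$ is admissible.}
For type (a), $P^0$ is monotone by Step~1.
For the types (b) and (c), take a closed Lipschitz curve in $Y$.
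By \eqref{eq:exhaust} and Lemma~\ref{lem:normal}(i), the line integral of $\Sigma H_{P^t}$ along it vanishes for small $t$.
By uniform convergence, the same holds for $\Sigma H_{P^0}$. Hence $P^0$ is conservative.

For type (c), we show in addition that $G_{P^0}$ is injective.
The sets $\Pi^t+C$ are $\kappa/(1-\kappa\nu)$-stable.
By Lemma~\ref{lem:normal}, Theorem~\ref{thm:grad}(ii) applies to $F_{P^t}$ and $G_{P^t}$ on every open ball in $O^t$, with constants $L$ and $M$ independent of $t$.
Given $x_1,x_2\in Y$, choose $r>10LM\norm{x_1-x_2}$.
For small $t$ we have $U_r(x_1)\subset O^t$, and so
\[
\norm{x_1-x_2}\le M\norm{G_{P^t}(x_1)-G_{P^t}(x_2)}\to M\norm{G_{P^0}(x_1)-G_{P^0}(x_2)} .
\]
By Lemma~\ref{lem:normal}(iii), $(P^0,C)$ is of type (c).

\emph{Step 3: the linearized equation.}
Theorem~\ref{thm:open} with $\Pi=P=P^0$ shows that $\ran T^0$ is open.
This set is also closed, because $T^0$ is closed and stable, and it is nonempty.
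Hence $\ran T^0=Y$.
So \eqref{eq:lin} has a solution $\delta$, which is unique by stability.

\emph{Step 4: the perturbed equation.}
As in \cite{Levy,W}, we correct an approximate solution.
By Step~1 there are $(\delta_t,\zeta_t)\in\Gamma^t$ with $(\delta_t,\zeta_t)\to(\delta,0)$.
For small $t$, Theorem~\ref{thm:solv} applies with $u=u^*+th$, $(y_0,\zeta_0)=(y^*+t\delta_t,t\zeta_t)$ and $\zeta=0$.
It gives the unique solution $S(u^*+th)$ together with
\[
\norm{S(u^*+th)-y^*-t\delta_t}\le\kappa t\norm{\zeta_t}.
\]
Since $S(u^*)=y^*$, division by $t$ finishes the proof.
\end{proof}

We single out three cases in which the structure can be read off directly.
By a subdifferential we mean that of a proper, lower semicontinuous, convex function.

\begin{corollary}\label{cor:cases}
Let Assumptions~\ref{asm:standing} and~\ref{asm:diff} hold, and let $\Gamma_u$ be $\kappa$-stable for all $u\in\UU$.
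The conclusion of Theorem~\ref{thm:main} holds, possibly with a smaller $\varepsilon$, in each of the following cases.
\begin{enumerate}
\item $\kappa\sigma_A<1$. This includes every monotone $A$.
\item Each $B(\cdot,u)$ is a subdifferential and each $A(\cdot,u)$ is a G\^ateaux gradient on $U_\varepsilon(y^*)$.
\item Each $B(\cdot,u)$ is a subdifferential, $A$ is continuously Fr\'echet differentiable near $(y^*,u^*)$, and $A_y-A_y^\top$ is compact, where $A_y:=\partial_yA(y^*,u^*)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Take $C=0$, $N(y,u)=-\sigma_Ay$ and type (a).

(ii) Take $C=0$ and $N=0$.
The map $A(\cdot,u)+\sigma_A\id$ is the gradient of a convex function on $U_\varepsilon(y^*)$, which we extend by $+\infty$.
Adding the potential of $B(\cdot,u)$, we see from Lemma~\ref{lem:subdiff} that $\Gamma_u$ is conservative. This gives type (b).

(iii) Take $C=\frac12(A_y-A_y^\top)$ and $N(y,u)=A(y,u)-A_yy$.
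After shrinking $\varepsilon$ and $\UU$, we have $\kappa\nu<1$.
The set $\Pi_u\subset\frac12(A_y+A_y^\top)+B(\cdot,u)$ is conservative by Lemma~\ref{lem:subdiff}. This gives type (b).
\end{proof}

If $A(\cdot,u)$ is uniformly strongly monotone, stability is automatic.
So case (i) shows that \cite[Theorem~3.10]{W} remains true with hemicontinuity in place of Lipschitz continuity, once $A'$ is replaced by $DA$.

In case (iii), suppose that $B$ does not depend on $u$.
Then it suffices that the graph of $y\mapsto A(y^*,u^*)+A_y(y-y^*)+B(y)$ is stable near $(y^*,0)$.
Indeed, near $(y^*,u^*)$ the linearization error is small and has a small Lipschitz constant in $y$, so Lemma~\ref{lem:cont}(i) applies.
In particular, strong regularity suffices, with no condition on the quadratic form of $A_y$.

\subsection{Sharpness}

Without Lipschitz continuity, $DA$ cannot be replaced by $A'$ in \eqref{eq:lin}.

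\begin{example}
Let $Y=U=\R$, $B=0$, $A(y,0)=y$ and $A(y,u)=y+|u|(\tanh(y/u^2)-\frac12)$ for $u\ne0$.
Then $A$ is continuous, strongly monotone in $y$ and directionally differentiable at $(0,0)$.
With $\operatorname{sign}0=0$, the function $A'(0,0;\delta,1)=\delta+\operatorname{sign}\delta-\frac12$ has no zero.
However, $0\in DA(0,1)=[-\frac32,\frac12]$, so $S'(0;1)=0$.
\end{example}

The next example uses slowly varying rotations, in the spirit of \cite{IP}.

\begin{example}\label{ex:sharp}
Let $Y=U=\ell^2$ and $(y^*,u^*)=(0,0)$, and let $V$ be the shift $Ve_n=e_{n+1}$.
We take $B=0$, $C=0$ and $N=A$.
Then $\Pi_u\subset Y\times\{0\}$ is both monotone and conservative.

For $A(y,u)=Vy-u$ we have $\kappa=\nu=1$, and \eqref{eq:p} has no solution for $u=te_1$, $t>0$.
So existence can fail when $\kappa\nu=1$.

Differentiability can fail with $\kappa\nu$ arbitrarily close to $1$, even if $S$ is globally Lipschitz.
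Let $R_n(\theta)$ be the rotation by the angle $\theta$ in the plane of $e_n$ and $e_{n+1}$, with $R_n(\frac\pi2)e_n=e_{n+1}$.
Put $R(\tau):=\id$ for $\tau\le0$ and
\[
R(\tau):=R_1(\tfrac\pi2)\cdots R_{n-1}(\tfrac\pi2)\,R_n\bigl(\tau-(n-1)\tfrac\pi2\bigr)\qquad\text{for }(n-1)\tfrac\pi2\le\tau\le n\tfrac\pi2 .
\]
This path of orthogonal operators is $1$-Lipschitz in the operator norm.
We have $R(\tau)e_k=e_{k+1}$ for $\tau\ge k\frac\pi2$, so $R(\tau)\to V$ pointwise as $\tau\to\infty$.
For $\eta>0$ define $F(y):=R(-\eta\log\norm y)y$ and $F(0):=0$.
This map preserves norms and has the inverse $F^{-1}(u)=R(-\eta\log\norm u)^\top u$.
For $0<\norm{y_2}\le\norm{y_1}$,
\[
\norm{F(y_1)-F(y_2)}\le\norm{y_1-y_2}+\eta\norm{y_2}\log\frac{\norm{y_1}}{\norm{y_2}}\le(1+\eta)\norm{y_1-y_2},
\]
and the same holds for $F^{-1}$. Moreover, $F'(0;\cdot)=V$.
Thus $A(y,u)=F(y)-u$ satisfies all hypotheses of Theorem~\ref{thm:main}, except that $\kappa\nu=(1+\eta)^2$.
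The quotients $S(te_1)/t=R(-\eta\log t)^\top e_1$ are unit vectors and converge weakly to $V^\top e_1=0$.
Hence $S=F^{-1}$ is not directionally differentiable at $0$.

The same equation can be written with $A(y,u)=-(1+\eta)y-u$ and $B=F+(1+\eta)\id$.
Then $B$ is maximally monotone.
Its resolvent is directionally differentiable at $0$, by Corollary~\ref{cor:cases}(i) for the equation $(2+\eta)y+F(y)-q=0$.
So in Corollary~\ref{cor:cases}(ii) and (iii) the subdifferential cannot be replaced by a general maximally monotone operator, even under strong regularity.
\end{example}

One case is left open.
For a variational inequality with smooth $A$ and a large noncompact skew part, Theorem~\ref{thm:main} needs the adjoint condition of type (c).
We do not know whether strong regularity can replace it.

\section{Quasi-generalized equations}\label{sec:qge}

The results for \eqref{eq:qp} in \cite[Section~4]{W} need a Lipschitz and strongly monotone $A$ and a small Lipschitz constant of $\Phi$.
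Theorem~\ref{thm:main} gives a complementary statement, in which $\Phi$ may have a compact linear part of any size.

Let $(y^*,u^*)$ solve \eqref{eq:qp}.
In this section, $\xi^*:=-A(y^*,u^*)$ and $q^*:=y^*-\Phi(y^*,u^*)+\xi^*$, and $DB$ is formed with this $q^*$.
We consider the perturbed system
\begin{equation}\label{eq:sys}
\zeta=A(y,u)+\xi,\qquad\xi\in B(y-\Phi(y,u)+\phi,u).
\end{equation}

\begin{assumption}\label{asm:qge}
The operators $A$ and $B$ satisfy Assumptions~\ref{asm:standing} and~\ref{asm:diff}, and $\Phi$ is directionally differentiable at $(y^*,u^*)$.
There are a compact linear operator $\Phi_0$ and constants with $\kappa\nu<1$ such that the following holds.
\begin{enumerate}
\item $\Phi(\cdot,u)-\Phi_0$ is $\nu$-Lipschitz on $B_\varepsilon(y^*)$ for all $u\in\UU$.
\item For all $u\in\UU$, the set of all $((y,\xi),(\zeta,\phi))\in U_\varepsilon((y^*,\xi^*))\times U_\varepsilon(0)$ satisfying \eqref{eq:sys} is $\kappa$-stable.
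\item Either all $A(\cdot,u)$ are monotone, or all $A(\cdot,u)$ are G\^ateaux gradients and all $B(\cdot,u)$ are subdifferentials.
\end{enumerate}
\end{assumption}

\begin{theorem}
Let Assumption~\ref{asm:qge} hold and let $h\in U$.
For small $t\ge0$, equation \eqref{eq:qp} with $u=u^*+th$ has exactly one solution $y_t$ with $(y_t,-A(y_t,u))\in U_\varepsilon((y^*,\xi^*))$.
As $t\searrow0$, the quotient $(y_t-y^*)/t$ converges to the unique solution $\delta$ of
\begin{equation}\label{eq:qlin}
0\in DA(\delta,h)+DB\bigl(\delta-\Phi'(y^*,u^*;\delta,h),h\bigr).
\end{equation}
\end{theorem}
\begin{proof}
On $Y\times Y$, system \eqref{eq:sys} reads $(\zeta,\phi)\in\mathcal A((y,\xi),u)+\mathcal B((y,\xi),u)$ with
\[
\mathcal A((y,\xi),u):=\bigl(A(y,u)+\xi,\ \Phi(y,u)-y\bigr),\qquad
\mathcal B((y,\xi),u):=\{0\}\times B(\cdot,u)^{-1}(\xi).
\]
We have $J_{\mathcal B}((q_1,q_2),u)=(q_1,q_2-J_B(q_2,u))$ and $(y^*,\xi^*)-\mathcal A((y^*,\xi^*),u^*)=(y^*,q^*)$.
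Hence $\mathcal A$ and $\mathcal B$ satisfy Assumptions~\ref{asm:standing} and~\ref{asm:diff}.

Take $C(y,\xi):=(0,\Phi_0y)$ and $N((y,\xi),u):=(0,\Phi(y,u)-\Phi_0y)$.
The points of $\Pi_u$ then have the form $((y,\xi),(a+\xi,z-y))$ with $a=A(y,u)$ and $\xi\in B(z,u)$.
In the first case of (iii), $\Pi_u$ is monotone.
In the second case, take $\Sigma=\operatorname{diag}(\id,-\id)$.
Along a closed Lipschitz curve in $\Pi_u$, the functions $y,\xi,a,z$ are Lipschitz.
Integration by parts and Lemma~\ref{lem:subdiff} give
\[
\int_0^1\ip{a+\xi}{y'}-\ip{z-y}{\xi'}\dd\theta=\int_0^1\ip a{y'}\dd\theta+\int_0^1\ip\xi{z'}\dd\theta=0 ,
\]
so $\Pi_u$ is conservative.
In both cases Theorem~\ref{thm:main} applies.
Its linearized equation for the pair $(\delta,\eta)$ is
\[
-\eta\in DA(\delta,h),\qquad\eta\in DB\bigl(\delta-\Phi'(y^*,u^*;\delta,h),h\bigr),
\]
and eliminating $\eta$ gives \eqref{eq:qlin}.
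\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Quasi-linear variational inequalities with a non-Lipschitz flux}

Let $\Omega\subset\R^d$ be open and bounded, $Y=H_0^1(\Omega)$ and $U=L^2(\Omega)$.
Let $g\colon\R^d\to\R^d$ be continuous and strongly monotone, with at most linear growth. We put
\[
\ip{A(y,u)}v:=\int_\Omega g(\nabla y)\cdot\nabla v-uv\dd x,\qquad B:=\NN_K ,
\]
where $K\subset Y$ is nonempty, closed, convex and polyhedric, for example a set of obstacle type.
Then $A$ is continuous and strongly monotone in $y$.
By \cite{Mignot,Haraux}, $J_B=\Proj_K$ is directionally differentiable.
Moreover, $DB$ is the normal cone map of the critical cone $\mathcal K=T_K(y^*)\cap(\xi^*)^\perp$, where $T_K$ is the tangent cone; see \cite[Proposition~3.9]{W}.

Suppose that $\nabla y^*$ takes its values in a compact set $Z$ and that $g$ is continuously differentiable near $Z$.
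Together with the growth bound, this gives $|g(p+v)-g(p)|\le\ell|v|$ for some $\ell$, all $p\in Z$ and all $v\in\R^d$.
By dominated convergence, $A$ is G\^ateaux differentiable at $(y^*,u^*)$.
Corollary~\ref{cor:cases}(i) shows that $\delta=S'(u^*;h)$ exists in $H_0^1(\Omega)$ and solves
\[
\delta\in\mathcal K,\qquad\int_\Omega g'(\nabla y^*)\nabla\delta\cdot\nabla(v-\delta)-h(v-\delta)\dd x\ge0\quad\forall v\in\mathcal K .
\]

An example is $g(p)=p+(|p|-1)_+^{1/2}\,p/|p|$ with $\norm{\nabla y^*}_{L^\infty}<1$.
Here $A(\cdot,u)$ is not Lipschitz on any neighborhood of $y^*$, so the theorems of \cite{AR,W} do not apply.
Indeed, each neighborhood contains a function $y$ whose gradient equals a unit vector $e$ on a small ball.
For smooth $v\ne0$ supported in that ball,
\[
\theta^{-1/2}\ip{A(y+\theta v,u)-A(y,u)}v\to\int_\Omega(e\cdot\nabla v)_+^{3/2}\dd x>0\qquad\text{as }\theta\searrow0 .
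\]

\subsection{Karush--Kuhn--Tucker systems}

Let $X$ and $Z$ be Hilbert spaces with nonempty closed convex subsets $X_{\mathrm{ad}}$ and $K$.
Consider the stationary points of $f(x,u)$ subject to $x\in X_{\mathrm{ad}}$ and $g(x,u)\in K$, where $f$ and $g$ are continuously differentiable in $x$.
With $\mathcal L(x,\mu,u):=f(x,u)+\ip\mu{g(x,u)}$, they are described by
\begin{equation}\label{eq:kkt}
\zeta_1\in\nabla_x\mathcal L(x,\mu,u)+\NN_{X_{\mathrm{ad}}}(x),\qquad\mu\in\NN_K(g(x,u)+\zeta_2)
\end{equation}
with $\zeta=(\zeta_1,\zeta_2)=0$.
Let $(x^*,\mu^*)$ be a solution for $u=u^*$ and $\zeta=0$.

\begin{corollary}
Suppose the following.
\begin{enumerate}
\item The map $(\nabla_x\mathcal L,g)$ is Lipschitz in $(x,\mu)$ near $(x^*,\mu^*)$, uniformly for $u$ near $u^*$, and directionally differentiable at $(x^*,\mu^*,u^*)$.
\item $\Proj_{X_{\mathrm{ad}}}$ is directionally differentiable at $x^*-\nabla_x\mathcal L(x^*,\mu^*,u^*)$, and $\Proj_K$ at $g(x^*,u^*)+\mu^*$.
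\item For $u$ near $u^*$, the set of all $((x,\mu),\zeta)$ in a fixed neighborhood of $((x^*,\mu^*),0)$ which satisfy \eqref{eq:kkt} is $\kappa$-stable, with $\kappa$ independent of $u$.
\end{enumerate}
Then, for every $h\in U$ and small $t\ge0$, system \eqref{eq:kkt} with $u=u^*+th$ and $\zeta=0$ has a unique solution $(x_t,\mu_t)$ near $(x^*,\mu^*)$.
The map $t\mapsto(x_t,\mu_t)\in X\times Z$ is right differentiable at $0$.
\end{corollary}
\begin{proof}
Let $Y=X\times Z$, $\Sigma=\operatorname{diag}(\id,-\id)$, $A=\Sigma\nabla_{(x,\mu)}\mathcal L$ and $B=\NN_{X_{\mathrm{ad}}}\times\NN_K^{-1}$.
Then $J_B=(\Proj_{X_{\mathrm{ad}}},\id-\Proj_K)$, and Assumptions~\ref{asm:standing} and~\ref{asm:diff} hold.
Along a closed Lipschitz curve $(y,p)$ in $\Gamma_u$, with $y=(x,\mu)$, the function $(b_1,b_2):=p-A(y,u)\in B(y)$ is Lipschitz, and
\[
\ip{\Sigma p}{y'}=\mathcal L(y,u)'+\ip{b_1}{x'}-\ip{b_2}{\mu'} .
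\]
The first term integrates to zero.
So do the other two by Lemma~\ref{lem:subdiff}, since $\NN_{X_{\mathrm{ad}}}$ and $\NN_K^{-1}$ are subdifferentials.
Theorem~\ref{thm:main} applies with $C=0$, $N=0$ and type (b).
\end{proof}

The point $x^*$ need not be a local minimizer.
No convexity, compactness or weak lower semicontinuity of $\mathcal L$ is required.

\end{document}
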